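# Byzantine-Robust Federated Learning with Shadow Runs: The Price of Robustness in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ clients with $n$ samples each. An unknown number $f$ of them are Byzantine and know all the data. Existing guarantees suggest that tolerating such clients costs nothing when no attack takes place. We show that this is false in high dimension, and we determine the price. For convex Lipschitz losses, every protocol with excess risk $\gamma$ on clean data has excess risk
$$\Omega\Big(\gamma+\min\Big\{1,\frac{f+\sqrt{fn}}{\gamma mn}\Big\}\Big)$$
under attack. Our algorithm, `ShadowSGD`, attains this bound up to a universal constant, in every dimension and for all $f\le m/3$ at once. For smooth losses we determine the corresponding trade-off up to a factor $\log^2(em/f)$. In particular, a protocol with the optimal clean rate is made inconsistent by a single Byzantine client. The results are information-theoretic: the algorithm searches over subsets of clients.

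## 1 Introduction

A federated learning system has to cope with clients that fail or lie. In the standard statistical model [1, 3], each of $m$ clients stores $n$ independent samples. A fraction $\alpha=f/m$ of the clients are Byzantine: they know all the data, collude, and send arbitrary messages. Yin et al. [1] identified
$$\frac1{\sqrt{mn}}+\frac{\alpha}{\sqrt n}\tag{1}$$
as the error to aim for. This benchmark reduces to the usual statistical rate when $\alpha=0$, and it vanishes as $n$ grows.

The upper bounds in [1] grow polynomially with the dimension, and that paper leaves the fundamental limits in high dimension open. Alistarh et al. [2] obtain dimension-free bounds, and they ask explicitly that fault tolerance have negligible overhead when all clients are honest. However, their adversary does not see a sample before it is used. This leaves the question: *In the standard model, which combinations of accuracy without an attack and accuracy under attack are achievable in high dimension?*

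**Our contributions** answer this question for convex losses. First, we prove a lower bound on the risk under attack in terms of the clean risk. It holds for every protocol, whatever its communication and computation. The attack exploits the fact that an accurate learner must follow the sampling noise in its data. The Byzantine clients aim their noise in a direction that is harmless on all observed samples and harmful on the population.

Second, we give a matching algorithm that is not told $f$. It accepts a training run only if, for every small coalition, the other clients can nearly reproduce the run by slightly reweighting their own samples.

Finally, optimizing the trade-off gives the dimension-free minimax rate for known $f$. For Lipschitz losses and $f\ge1$ it is $\Theta\big(\sqrt{\alpha/n}+(\alpha/mn)^{1/4}\big)$, so (1) is unattainable. With three clients and one Byzantine, the rate is $n^{-1/4}$, although each honest client could reach $n^{-1/2}$ alone.

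## 2 Related Work

**Byzantine-robust learning.** The closest works are [1, 2]. For smooth convex losses in dimension $d$, under a skewness condition, the median method of [1] has error $\tilde O(\alpha/\sqrt n+\sqrt{d/mn}+1/n)$. Other dimension-dependent rates appear in [3, 4]. The smooth rate of [2] is $\tilde O(1/n+1/\sqrt{mn}+\alpha/\sqrt n)$, against an adversary that sees only the gradients computed so far. Our lower bound shows that such a restriction is essential. Boudou et al. [5] give tight stability bounds for a particular robust aggregation rule and use them to separate Byzantine failures from data poisoning. Our bounds concern all protocols.

**Robust statistics.** Gao et al. [6] study convex learning with contaminated samples, which corresponds to $n=1$, with dimension-dependent sample complexity. Untrusted batches were introduced for discrete distributions in [7]. Adaptive and oblivious contamination are compared in [8]. When error is measured by a metric, adapting to an unknown corruption level is essentially free [9]. We show that this fails for excess risk.

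**Techniques.** Our lower bound combines the overfitting instances of [10, 11] with the Beta-prior fingerprinting identity of [12]. Fingerprinting was used to prove memorization in convex learning in [13]. Our search for a subset that withstands all further deletions follows the resilience principle of [14]. The analysis uses nonexpansiveness of gradient steps [15], Moreau smoothing to obtain it for nonsmooth losses [16], and PAC-Bayesian chaining [17].

## 3 Robust Learning with Shadow Runs (`ShadowSGD`)

### 3.1 `ShadowSGD`: Problem Formulation

Let $m\ge3$, $n\ge1$ and $N=mn$. Each client holds $n$ losses $\ell:\mathbb R^d\to\mathbb R$, drawn independently from an unknown distribution $P$. The population risk is $F=\mathbb E\ell$. We write $\mathbb B$ for the Euclidean unit ball. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ hide or denote universal constants.

**Assumption 1 (Losses).** Every loss is convex, $1$-Lipschitz and $H$-smooth, where $H\in[1,\infty]$. The value $H=\infty$ means that no smoothness is required. The risk $F$ has a minimizer $w^*$ over $\mathbb R^d$ that lies in $\mathbb B$.

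**Assumption 2 (Adversary).** The adversary knows $P$ and all $N$ samples. It then chooses at most $f$ clients and controls their messages.

A *protocol* is any randomized interactive procedure after which the server outputs $\hat w\in\mathbb R^d$. Its *risk profile* is
$$\mathcal R(f)=\sup\ \mathbb E\,[F(\hat w)-F(w^*)],\qquad 0\le f\le m/3,$$
where the supremum is over distributions and adversaries satisfying Assumptions 1 and 2. Thus $\mathcal R(0)$ is the clean risk, and $\mathcal R$ is nondecreasing. Throughout,
$$\alpha=\frac fm,\qquad \Lambda=\log\frac e\alpha,\qquad \rho=\frac{f+\sqrt{fn}}N=\frac\alpha n+\sqrt{\frac\alpha N},\qquad \psi(x)=\min\{1,x,Hx^2\}.$$

We use the following standard facts [18].

**Proposition 1.** Let $\ell$ be convex and $1$-Lipschitz. Its Moreau envelope $\tilde\ell(w)=\min_z\{\ell(z)+\|z-w\|^2/(2\tau)\}$ is convex, differentiable and $1$-Lipschitz. Moreover, $\ell-\tau/2\le\tilde\ell\le\ell$ and
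$$\langle\nabla\tilde\ell(w)-\nabla\tilde\ell(w'),w-w'\rangle\ge\tau\|\nabla\tilde\ell(w)-\nabla\tilde\ell(w')\|^2 .$$

### 3.2 `ShadowSGD`: Algorithm

The input is a target clean risk $\gamma\in[N^{-1/2},1]$. Set
$$T=\lceil N/6\rceil,\qquad \eta=\frac1{\gamma N},\qquad \tau=12\eta.$$
Then $\eta\le\gamma$ and $\eta\sqrt T\le1$.

The server draws $T$ of the $N$ sample positions, uniformly and without replacement. Let $i_t$ be the owner of the $t$-th position, and let $\ell_t$ be the Moreau envelope of the uncorrupted loss stored there. The $\ell_t$ are i.i.d. and independent of the owners.

For weights $x\in[0,12]^T$, define the *run*
$$w_1(x)=0,\qquad w_{t+1}(x)=\operatorname{Proj}_{\mathbb B}\big(w_t(x)-\eta x_t\nabla\ell_t(w_t(x))\big).$$
Put $\bar w(x)=\frac1T\sum_{t\le T}w_t(x)$ and $D(x,y)=\max_{t\le T+1}\|w_t(x)-w_t(y)\|$. Products of weight vectors are coordinatewise. The server executes a run by asking client $i_t$ for the gradient whenever $x_t\ne0$.

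Let $A$ be a set of at most $2m/3$ clients. Among the positions unused before step $t$, let $a_t^A$ be the fraction owned by $A$. Then $a_t^A\le\frac65|A|/m\le\frac45$. The weights
$$\lambda_t^A=\frac{\mathbf 1\{i_t\notin A\}}{1-a_t^A}$$
exclude $A$ without introducing bias: conditionally on the earlier owners,
$$0\le\lambda^A_t\le5,\qquad \mathbb E\lambda_t^A=1,\qquad \mathbb E(\lambda_t^A-1)^2\le6|A|/m.\tag{2}$$

A *shadow* is a run that excludes a coalition and uses feedback on its weights to follow a given *leader* run. For $a\in[1/m,2/3]$, $K\ge1$ and $1\le\nu\le a^{-1/4}$, define its tolerance, budget and gain by
$$\delta=C_0\eta\Big(\frac K{\log(e\nu)}+\sqrt{aN}\Big),\qquad r^2=C_0\nu aK,\qquad \kappa=\frac{\eta r^2}{4\delta^2},\qquad C_0=4\cdot10^4.\tag{3}$$
For a coalition of size $k$, let $(\delta_k,r_k,\kappa_k)$ be the values of (3) at
$$a=\frac km,\qquad K=K_k:=4k\log\frac{em}k+\log n,\qquad \nu=\nu_k:=\begin{cases}(m/k)^{1/4},&H=\infty,\\ 1,&H<\infty.\end{cases}$$

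> **Algorithm 1: `ShadowSGD`**
>
> Draw the $T$ positions once. Examine the sets $B$ with $|B|\le m/3$ in order of increasing size, starting from $\emptyset$.
>
> 1. Execute the leader run with weights $\lambda^B$. Record its iterates $w_t$ and the replies $g_t$.
> 2. For every nonempty $A\supseteq B$ with $k=|A|\le2m/3$, execute a shadow run $w'_t$ with weights $\lambda_t^A(1+c_t)$. Here $c_t=\kappa_k\langle w'_t-w_t,g_t\rangle$ if $i_t\notin A$, and $c_t=0$ otherwise.
> 3. Reject $B$ as soon as a shadow violates $\|w_t'-w_t\|\le\delta_k$, $\|c\|_2\le r_k$ or $\|c\|_\infty\le\frac14\sqrt{k/m}$.
> 4. If $B$ is not rejected, output $\frac1T\sum_{t\le T}w_t$ and stop.
>
> If every $B$ is rejected, output $0$.

The first lemma shows that an honest leader is accepted.

**Lemma 1 (Tracking).** Take parameters as in (3), and sets $A,B$ of at most $am$ clients each. Fix $\ell_1,\dots,\ell_T$ and $\omega\in[\frac12,\frac32]^T$. Let $x=\omega\lambda^B$, and define $y=\omega\lambda^A(1+c)$ recursively by
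$$c_t=\kappa\,\langle w_t(y)-w_t(x),\nabla\ell_t(w_t(x))\rangle .$$
With probability at least $1-e^{-K}$ over the owners,
$$D(x,y)\le\delta,\qquad \|c\|_2\le r,\qquad \|c\|_\infty\le\sqrt a/4 .$$

## 4 `ShadowSGD`: Risk Analysis

The adversary can influence the weights $c$ with full knowledge of the data. We therefore need a guarantee that is uniform over these weights. Fix $1\le f\le m/3$, and write
$$K=K_f,\qquad \nu=\nu_f,\qquad r=2r_f,\qquad \sigma^2=\nu K/N.$$
Call $y$ *admissible* if $y=\lambda^A(1+c)$ with $|A|\le2f$, $\|c\|_2\le r$ and $\|c\|_\infty\le\sqrt\alpha/2$.

**Lemma 2 (Reweighted honest runs are safe).** There are an event of probability at least $1-8/N$ and a random variable $Y\ge0$, both determined by the uncorrupted losses and the owners, with the following property. On this event, every admissible $y$ has a point $p\in\mathbb B$ such that
$$\|p-\bar w(y)\|\le5\eta\sqrt{fn},\qquad F(p)-F(w^*)\le Y.$$
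Furthermore,
$$\mathbb EY\lesssim\gamma+(\Lambda+\sqrt\nu)\sqrt\alpha\,\sigma+\sigma^2+\Lambda^{3/2}\sigma\rho/\gamma.\tag{4}$$

**Theorem 1 (Risk profile of `ShadowSGD`).** For every $d$ and every $\gamma\in[N^{-1/2},1]$, Algorithm 1 has $\mathcal R(0)\lesssim\gamma$. Simultaneously for all $1\le f\le m/3$:

(a) if $H=\infty$, then $\ \mathcal R(f)\lesssim\gamma+\min\{1,\rho/\gamma\}$;

(b) if $H<\infty$, then $\ \mathcal R(f)\lesssim\gamma+\Lambda^2\big(\alpha/\sqrt n+\psi(\rho/\gamma)\big)$.

These bounds hold even if the adversary sees the server's random choices.

**Remark 1.** Algorithm 1 executes exponentially many runs in general. If a bound $f\le\bar f$ is known, the same proof applies with the search restricted to $|B|\le\bar f$ and $|A|\le2\bar f$. This takes $m^{O(\bar f)}$ runs.

**Theorem 2 (Lower bound for every protocol).** There is a universal constant $C_*$ such that the following holds for $d\ge C_*N^2$. Take any protocol and let $\gamma=\mathcal R(0)$. Then $\gamma\gtrsim N^{-1/2}$, and for all $1\le f\le m/3$,
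$$\mathcal R(f)\gtrsim\gamma+\frac\alpha{\sqrt n}+\psi\Big(\frac\rho\gamma\Big).$$
This holds even if the Byzantine clients only replace their data and then follow the protocol.

The two theorems describe all optimal risk profiles: they form a one-parameter family indexed by the clean risk. Taking $\gamma\asymp N^{-1/2}$ gives the first corollary. Minimizing over $\gamma$ gives the second.

**Corollary 1 (No adaptation).** For $d\ge C_*N^2$, every protocol with $\mathcal R(0)\lesssim N^{-1/2}$ satisfies
$$\mathcal R(f)\gtrsim\psi\big(\sqrt\alpha+f/\sqrt N\big)\ge\alpha,$$
however large $n$ is.

**Corollary 2 (Known $f$).** For $d\ge C_*N^2$ and $1\le f\le m/3$, the infimum of $\mathcal R(f)$ over all protocols is
$$\frac1{\sqrt N}+\frac\alpha{\sqrt n}+\min\{\rho^{1/2},H^{1/3}\rho^{2/3}\}$$
up to a factor $O(\Lambda^2)$. For $H=\infty$ it is $\Theta\big(\sqrt{\alpha/n}+(\alpha/N)^{1/4}\big)$.

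**Remark 2.** The adversary controls $fn$ samples, but the quantity that enters $\rho$ is only $f+\sqrt{fn}$. The term $\sqrt{fn}$ is the size of the coalition's ordinary sampling noise. The term $f$ is the number of occurrences of a feature rare enough to appear only inside the coalition. Each term has its own attack in Appendix A.5. Both attacks leave the distribution of the observed data unchanged under a suitable prior on $P$.

**Remark 3.** Theorem 1 allows arbitrary messages, and Theorem 2 uses only poisoned data. Hence, when the adversary sees the samples, Byzantine failures and data poisoning have the same optimal profiles, up to the stated factors.

## 5 Conclusion

We determined how clean accuracy trades off against Byzantine robustness in high-dimensional convex learning. The characterization is sharp up to constants for Lipschitz losses, and up to $\log^2(e/\alpha)$ for smooth losses. We do not know whether it can be attained in polynomial time for all $f$, and we have not optimized the dimension in the lower bound.

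## A Proof of the Results

### A.1 Review of useful existing results

**Proposition 2.** Let $M_t$ be martingale differences with $|\theta M_t|\le L$. Then
$$\exp\Big(\theta\sum_{s\le t}M_s-\tfrac12e^L\theta^2\sum_{s\le t}\mathbb E_{s-1}M_s^2\Big)$$
is a supermartingale.

This follows from $e^x\le1+x+\frac12e^Lx^2$ for $|x|\le L$.

**Proposition 3 (Ville).** A nonnegative supermartingale with initial value $S_0$ reaches $z>0$ with probability at most $S_0/z$.

**Proposition 4 (Change of measure).** For probability measures $Q,U$ and an event $E$,
$$Q(E)\log(1/U(E))\le\mathrm{KL}(Q\|U)+\log2.$$

### A.2 Proof of Lemma 1

We begin with a one-step inequality for any $x,y\in[0,12]^T$. Put
$$\Delta_t=w_t(y)-w_t(x),\quad g_t=\nabla\ell_t(w_t(x)),\quad e_t=\nabla\ell_t(w_t(y))-g_t,\quad h_t=\langle\Delta_t,g_t\rangle.$$
Projection is nonexpansive and $\|g_t\|\le1$, so
$$\begin{aligned}\|\Delta_{t+1}\|^2&\le\|\Delta_t-\eta y_te_t-\eta(y_t-x_t)g_t\|^2\\&\le\|\Delta_t\|^2-2\eta y_t\big(\langle\Delta_t,e_t\rangle-\eta y_t\|e_t\|^2\big)-2\eta(y_t-x_t)h_t+2\eta^2(y_t-x_t)^2 .\end{aligned}$$
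Since $\eta y_t\le\tau$, Proposition 1 gives
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta(y_t-x_t)h_t+2\eta^2(y_t-x_t)^2.\tag{5}$$

Now take $x,y$ as in the lemma, and stop the process at the first time that $\|\Delta_t\|>\delta$. Let $L=\log(e\nu)\le\nu$. Before stopping, $|h_t|\le\delta$ and
$$|c_t|\le\kappa\delta\le\nu aL/4\le\nu^2a/4\le\sqrt a/4 .$$
In particular $y_t\in[0,12]$. Also $\delta\ge C_0\eta$, which gives $\eta\kappa\le1/18$.

Write $y_t-x_t=\omega_t(\zeta_t+c_t)$, where
$$\zeta_t=(\lambda_t^A-1)(1+c_t)-(\lambda^B_t-1).$$
The losses are fixed, so $h_t$ and $c_t$ are determined by the earlier owners. By (2),
$$\mathbb E_{t-1}\zeta_t=0,\qquad |\zeta_t|\le9,\qquad \mathbb E_{t-1}\zeta_t^2\le32a.$$
At most $2aN$ steps have $i_t\in A\cup B$. At every other step $|\zeta_t|\le7.5a$. Hence $\sum_t\zeta_t^2\le200aN$ always.

Let $M_t=-2\eta\omega_th_t\zeta_t$. Substituting $c_t=\kappa h_t$ into (5) gives
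$$\begin{aligned}\|\Delta_{t+1}\|^2-\|\Delta_t\|^2&\le-\eta\kappa h_t^2+M_t+9\eta^2\zeta_t^2+9\eta^2\kappa^2h_t^2\\&\le-\tfrac12\eta\kappa h_t^2+M_t+9\eta^2\zeta_t^2 .\end{aligned}\tag{6}$$
We have $|M_t|\le27\eta\delta$ and $\mathbb E_{t-1}M_t^2\le288a\eta^2h_t^2$. Choose $\theta=4K/\delta^2$, so that $\theta|M_t|\le108L/C_0\le L$. Note that $e^L/2\le2\nu$. By Propositions 2 and 3, with probability at least $1-e^{-K}$, for all $t$,
$$\sum_{s\le t}M_s\le\frac K\theta+576\,\nu\theta a\eta^2\sum_{s\le t}h_s^2\le\frac{\delta^2}4+\frac{\eta\kappa}4\sum_{s\le t}h_s^2 .$$
On this event, summing (6) yields
$$\|\Delta_{t+1}\|^2+\frac{\eta\kappa}4\sum_{s\le t}h_s^2\le\frac{\delta^2}4+1800\,\eta^2aN\le\frac{\delta^2}2 .$$
Thus the process is never stopped, and $\|c\|_2^2=\kappa^2\sum_th_t^2\le2\kappa\delta^2/\eta\le r^2$. ∎

### A.3 Proof of Lemma 2

We approximate every admissible run, at several scales, by runs with random weights that are independent of the losses. We then chain across the scales.

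#### A.3.1 Additional notation

Recall that $r^2=4C_0\nu\alpha K$. Let $\mathcal A$ be the family of sets of at most $2f$ clients. Then $|\mathcal A|\le e^{2f\Lambda}$. We also have $m\le e^{f\Lambda}$.

Let $J$ be the largest integer with $2^{-J}\ge\sqrt{\nu\alpha}/2$, so that $1\le J\le\Lambda$. Put $s_j=2^{-j}$ for $j\le J$, and $s_{J+1}=\sqrt\alpha/2$. A *seed* of level $j$ determines weights $u$ as follows.

- For $j\le J$, the seed is a uniform pair $b,b'\in\{\pm s_j\}^T$, and $u=(1+b)(1+b')$.
- For $j=J+1$, the seed is a uniform pair $(A,b)\in\mathcal A\times\{\pm s_{J+1}\}^T$, and $u=\lambda^A(1+b)$.

Let $\delta',r'$ be the values of (3) when $(a,K,\nu)$ is replaced by $(2\alpha,K',1)$, where $K'=(32C_0+1)K$. Then $r'\lesssim r$ and $\delta'\lesssim\Lambda\rho/\gamma$. Define
$$\varepsilon_0=1,\qquad\varepsilon_j=\delta'+20s_j\ \ (1\le j\le J),\qquad\varepsilon_{J+1}=5\eta\sqrt{fn}.$$
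The sequence $\varepsilon_1,\dots,\varepsilon_{J+1}$ is nonincreasing.

#### A.3.2 Supporting lemmas

**Lemma 3 (Random rounding).** Fix the losses, $x\in[0,5]^T$ and $0<s\le1/2$. Let $\|c\|_\infty\le s$, and let $b$ be uniform on $\{\pm s\}^T$. Then
$$\Pr_b\big[D(x(1+b),x(1+c))\le10\eta s\sqrt T\big]\ge\tfrac14\exp(-2\|c\|_2^2/s^2).$$

*Proof.* Let $Q$ be the product distribution on $\{\pm s\}^T$ with mean $c$. Apply (5) with reference weights $x(1+c)$. Under $Q$ the middle term has conditional mean zero, and the last term has conditional mean at most $50\eta^2s^2$. Therefore
$$\|\Delta_t\|^2+50\eta^2s^2(T+1-t)$$
is a nonnegative supermartingale. By Proposition 3, the event in the lemma has $Q$-probability at least $1/2$.

Bounding KL divergence by $\chi^2$ divergence in each coordinate gives $\mathrm{KL}(Q\|\text{uniform})\le\|c\|_2^2/s^2$. Proposition 4 finishes the proof. ∎

**Lemma 4 (Approximation at every scale).** Let $I_j=C(1+r^2/s_j^2)$, with $C$ large enough. With probability at least $1-8/N$ over the losses and owners, every admissible $y$ and every $1\le j\le J+1$ satisfy
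$$\Pr_{\text{seed of level }j}[D(u,y)\le\varepsilon_j]\ge e^{-I_j}.$$

*Proof.* Write $y=\lambda^A(1+c)$. At level $J+1$, the seed contains the correct set $A$ with probability $1/|\mathcal A|$. The claim then follows from Lemma 3, because $\log|\mathcal A|\le K\le r^2/s_{J+1}^2$.

Now let $j\le J$. Call $b\in\{\pm s_j\}^T$ *good for $A$* if there is $c'$ with
$$\|c'\|_2\le r',\qquad\|c'\|_\infty\le\sqrt\alpha/2,\qquad D\big((1+b)\lambda^A,(1+b)(1+c')\big)\le\delta'.$$
Apply Lemma 1 with $\omega=1+b$, where the leader excludes $A$ and the shadow excludes nobody. It shows that each fixed $b$ is good with probability at least $1-e^{-K'}$.

By Markov's inequality, the fraction of bad $b$ exceeds $\frac18e^{-32C_0K}$ with probability at most $8e^{-K}$. A union bound over $A$ and $j$ costs $8J|\mathcal A|e^{-K}\le8/N$. Assume that none of these events occurs.

By Lemma 3, a fraction at least $\frac14e^{-2r^2/s_j^2}$ of the vectors $b$ satisfy $D(\lambda^A(1+b),y)\le10s_j$. Since $2r^2/s_j^2\le32C_0K$, at least half of them are good. For each good $b$, apply Lemma 3 again, with $x=1+b$ and $c'$ in place of $c$. A fraction at least $\frac14e^{-2r'^2/s_j^2}$ of the vectors $b'$ satisfy $D(u,(1+b)(1+c'))\le10s_j$. The triangle inequality gives $D(u,y)\le\delta'+20s_j$. ∎

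#### A.3.3 Completing the proof of Lemma 2

Let $\tilde F=\mathbb E\ell_t$, and define
$$Z(u)=\sum_{t\le T}Z_t(u),\qquad Z_t(u)=\tilde F(w_t(u))-\tilde F(w^*)-u_t\big[\ell_t(w_t(u))-\ell_t(w^*)\big].$$
For a seed of level $1$, put $V_1=Z(u)$. For $2\le j\le J+1$, take independent seeds of levels $j$ and $j-1$, with weights $u$ and $u'$, and put
$$V_j=\sum_{t\le T}\big(Z_t(u)-Z_t(u')\big)\,\mathbf 1\{\|w_t(u)-w_t(u')\|\le2\varepsilon_{j-1}\}.$$

Reveal the set $A$ in the seed first, if there is one. Then reveal the losses, owners and signs one step at a time. The indicator in $V_j$ is predictable. Given the past, $\ell_t$ is a fresh draw independent of $(u_t,u'_t)$. These weights have conditional mean one, and $\mathbb E_{t-1}(u_t-u_t')^2\lesssim s_{j-1}^2$. For $j=J+1$ this uses (2) and $\alpha\le4s_J^2$. By Lipschitz continuity,
$$|Z_t(u)-Z_t(u')|\le(1+u_t)\|w_t(u)-w_t(u')\|+2|u_t-u_t'|.$$
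Consequently each $V_j$, including $V_1$, is a sum of martingale differences that are bounded by a constant and have conditional variance $O(\varepsilon_{j-1}^2)$. Proposition 2 gives
$$\mathbb Ee^{\theta|V_j|}\le2\exp(C\theta^2T\varepsilon_{j-1}^2)\qquad\text{for }0<\theta\le1/C.$$

Define the following nonnegative functions of the losses and owners:
$$Y_j=\theta_j^{-1}\big(2I_j+\log\mathbb E_{\rm seeds}\,e^{\theta_j|V_j|}\big),\qquad\theta_j=\min\Big\{\frac1C,\frac{\sqrt{I_j/T}}{\varepsilon_{j-1}}\Big\}.$$
Jensen's inequality has two consequences. First, $\mathbb EY_j\lesssim\varepsilon_{j-1}\sqrt{TI_j}+I_j$. Second, for every realization of the losses and owners, and every event $S$ about the seeds with probability at least $e^{-2I_j}$,
$$\mathbb E_{\rm seeds}[V_j\mid S]\le Y_j.\tag{7}$$

Work on the event of Lemma 4, and let $y$ be admissible. For each $j$, independently draw a seed of level $j$ conditioned on $D(u^{(j)},y)\le\varepsilon_j$. Write $\mathbb E'$ for expectation over these seeds. All the indicators then equal one, so the $V_j$ telescope. Since $I_j$ is nondecreasing, (7) gives
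$$\mathbb E'Z(u^{(J+1)})\le\sum_jY_j.$$

The usual regret bound for projected gradient descent gives, for all $u\in[0,12]^T$,
$$\sum_tu_t\big[\ell_t(w_t(u))-\ell_t(w^*)\big]\le\frac1{2\eta}+\frac\eta2\sum_tu_t^2\lesssim\gamma T.\tag{8}$$
Let $p=\mathbb E'\,\bar w(u^{(J+1)})$. Then $\|p-\bar w(y)\|\le\varepsilon_{J+1}$. By convexity, (8) and $F-6\eta\le\tilde F\le F$,
$$F(p)-F(w^*)\le Y:=C\gamma+\frac1T\sum_jY_j.$$

It remains to bound $\mathbb EY$. We have $s_{j-1}/s_j=2$ for $2\le j\le J$, and $s_J/s_{J+1}\le2\sqrt\nu$. Also $\sum_jr/s_j\lesssim\sqrt{\nu K}$ and $J\le\Lambda\le K$. Therefore
$$\sum_j\varepsilon_{j-1}\sqrt{I_j}\lesssim1+(\Lambda+\sqrt\nu)r+\delta'\sqrt{\Lambda\nu K},\qquad\sum_jI_j\lesssim\nu K.$$
Now use $T\asymp N$, $r\asymp\sigma\sqrt{\alpha N}$, $\delta'\lesssim\Lambda\rho/\gamma$ and $N^{-1/2}\le\gamma$ to obtain (4). ∎

### A.4 Proof of Theorem 1

Apply Lemma 1, with $\omega=1$ and the uncorrupted losses, to every pair $B\subseteq A$ in Algorithm 1. Setting $c_t=0$ when $i_t\in A$ leaves the run unchanged and can only reduce the norms of $c$. There are at most $(em/k)^{2k}$ pairs with $|A|=k$. So all these tests succeed except with probability
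$$\sum_k(em/k)^{2k}e^{-K_k}\le\sum_k\frac1{m^2n}\le\frac1N.$$
The output lies in $\mathbb B$, so its excess risk is always at most $2$. Events of probability $O(1/N)$ therefore contribute $O(\gamma)$.

If $f=0$ and the tests succeed, the output is $\bar w(\mathbf 1)$. Since $\mathbb EZ(\mathbf 1)=0$, (8) gives $\mathcal R(0)\lesssim\gamma$.

Let $f\ge1$, and assume also the event of Lemma 2. Add honest clients to the Byzantine set, if necessary, to obtain a set $B^*$ of size exactly $f$. The runs for $B^*$ query only honest clients, so $B^*$ would be accepted. The algorithm thus accepts some $B$ with $|B|\le f$.

Let $A=B\cup B^*$. Its size $k$ lies in $[f,2f]$, so $\delta_k\le3\delta_f$ and $r_k\le2r_f$. The shadow for $A$ queries only honest clients and passes the test. It is therefore the run $w(y)$ of an admissible $y$, and $\|\hat w-\bar w(y)\|\le3\delta_f$. The point $p$ of Lemma 2 satisfies
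$$z:=\|\hat w-p\|\le\min\{2,4\delta_f\}.$$

Lipschitz continuity gives $F(\hat w)\le F(p)+z$. If $H<\infty$, we also have
$$F(\hat w)\le F(p)+\frac{\|\nabla F(p)\|^2}{2H}+Hz^2\le F(p)+\big(F(p)-F(w^*)\big)+Hz^2.$$
Hence
$$\mathcal R(f)\lesssim\gamma+\mathbb EY+\psi(\delta_f).$$
We may assume $\rho\le\gamma$, because otherwise both claims are trivial. We use $\rho\le2\alpha/\sqrt n$ and $K/N\lesssim\Lambda\rho$.

(a) Here $\nu=\alpha^{-1/4}$ and $\log(e\nu)\ge\Lambda/4$, so $\delta_f\lesssim\rho/\gamma$. Also $\sigma^2\lesssim\alpha^{-1/4}\Lambda\rho$. A fixed positive power of $\alpha$ times a fixed power of $\Lambda$ is bounded. The last three terms of (4) are therefore $O(\sqrt\rho)$, $O(\sqrt\rho)$ and $O(\rho/\gamma)$. Finally, $\sqrt\rho\le\gamma+\rho/\gamma$.

(b) Here $\nu=1$ and $\delta_f\lesssim\Lambda\rho/\gamma$, so $\psi(\delta_f)\lesssim\Lambda^2\psi(\rho/\gamma)$. From $\sigma^2=4\alpha\Lambda/n+(\log n)/N$ we obtain
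$$\Lambda\sqrt\alpha\,\sigma\lesssim\frac{\Lambda^{3/2}\alpha}{\sqrt n}+\Lambda\rho\sqrt{\log n}\lesssim\frac{\Lambda^{3/2}\alpha}{\sqrt n}+\rho^{2/3},$$
$$\sigma^2\lesssim\Lambda\rho,\qquad\Lambda^{3/2}\sigma\rho/\gamma\lesssim\Lambda^2(\rho+\rho^2/\gamma^2).$$
The claim follows from $\rho^{2/3}\le\gamma+\rho^2/\gamma^2$ and $\rho^2/\gamma^2\le\psi(\rho/\gamma)$. ∎

### A.5 Proof of Theorem 2

#### A.5.1 Additional notation

For $z\ge0$, let $\phi_H(z)=\min_{s\ge0}\{s+\frac H2(z-s)^2\}$, and let $\phi_\infty(z)=z$. This function is convex and nondecreasing, with $\psi(z)/2\le\phi_H(z)\le z$. For a closed convex set $S$, the function $\phi_H(\operatorname{dist}(\cdot,S))$ is convex, $1$-Lipschitz and $H$-smooth. Indeed, for finite $H$ it is a Moreau envelope of the distance.

Fix a threshold $\chi>0$. For $x\in\mathbb B$ and a finite list $V$ of vectors, define
$$S_V=\{w:\langle v,w\rangle\le\chi\ \text{ for all }v\in V\},$$
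$$\ell_{x,V}(w)=-\langle x,w\rangle+\phi_1(\operatorname{dist}(w,\mathbb B))+\phi_H(\operatorname{dist}(w,S_V)).\tag{9}$$
This loss is convex, $3$-Lipschitz and $(H+1)$-smooth. It is nondecreasing along rays beyond radius $2$. Hence every distribution over the rescaled losses $\frac18\ell_{x,V}(2w)$ satisfies Assumption 1.

We work with the unscaled losses, on which the protocol's risk is at most $8\mathcal R(f)$. We project its output onto $2\mathbb B$, which does not increase the risk.

Let $\mu=\mathbb Ex$. Write $F=F_0+F_1$, where $F_1$ is the expectation of the last term in (9). Let $w^\circ\in2\mathbb B$ minimize $F_0$. Since $F_0(w^\circ)\le-\|\mu\|$,
$$F(w)-\min F\ge\big(\|\mu\|-\langle\mu,w\rangle\big)_++F_1(w)-F_1(w^\circ).\tag{10}$$

#### A.5.2 Supporting lemmas

The first lemma is the classical bound [1, 2]. We include the argument for our class of losses.

**Lemma 5.** $\mathcal R(0)\gtrsim N^{-1/2}$ and $\mathcal R(f)\gtrsim\alpha/\sqrt n$.

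*Proof.* Take $V$ empty and $x=\pm e$ for a fixed unit vector $e$, with mean either $\epsilon e$ or $-\epsilon e$, where $\epsilon\le1/2$. By (10), the two excess risks of any point sum to at least $2\epsilon$. By Pinsker's inequality, the two laws of $k$ samples have total variation distance $O(\epsilon\sqrt k)$. Choosing $\epsilon$ to be a small multiple of $N^{-1/2}$ proves the first claim.

For the second, let $\epsilon$ be a small multiple of $\alpha/\sqrt n$, and couple each client's two datasets maximally. With probability at least $1/2$, at most $f$ of the pairs differ. On this event the adversary can turn the first collection of datasets into the second. Thus $8\mathcal R(f)+8\mathcal R(0)\ge\epsilon$. ∎

Next, let $\mathcal D$ be a random distribution on $\mathbb B$ with mean $\mu$. Let $X=(x_1,\dots,x_N)$ be i.i.d. from $\mathcal D$. Let $\mathsf Q$ be the law of a vector $v$ whose coordinates are independent and satisfy $\mathbb Ee^{\theta v_i}\le e^{\theta^2/(2d)}$ for all $\theta$.

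A *planting* is a randomized rule that receives $\mathcal D$, $X$ and an independent $v\sim\mathsf Q$. It changes the vectors of at most $f$ clients, producing $\tilde X$.

**Lemma 6 (Hidden direction).** For every protocol and every planting, there is a randomized map $W$ into $2\mathbb B$ such that
$$\mathbb E\big[\|\mu\|-\langle\mu,W(X)\rangle\big]\le8\mathcal R(0)+2/d,\tag{11}$$
$$8\mathcal R(f)+2/d\ge\tfrac12\phi_H\Big(\Big[\mathbb E\langle v,W(\tilde X)\rangle_+-C\sqrt{(N+\log d)/d}\Big]_+\Big).\tag{12}$$

*Proof.* Draw $M=2^Nd$ vectors from $\mathsf Q$, independently of each other and of $\mathcal D$, and call them *traps*. Set $\chi^2=8\log(Md)/d$. A sample is the loss (9), where $x\sim\mathcal D$ and, independently, $V$ contains each trap with probability $1/2$.

Let $W$ be the protocol's output as a function of the $N$ vectors $x$, with the $N$ lists $V$ treated as internal randomness.

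The point $w^\circ$ is independent of the traps. The probability that some trap has inner product greater than $\chi$ with $w^\circ$ is at most $Me^{-d\chi^2/8}=1/d$. Since $0\in S_V$, we get $\mathbb EF_1(w^\circ)\le2/d$. Now (10) gives (11).

Except with probability $(1-2^{-N})^M\le e^{-d}$, some trap appears in none of the $N$ lists. The adversary takes the first such trap as $v$, or a fresh draw from $\mathsf Q$ if there is none. In either case $v\sim\mathsf Q$, independently of $\mathcal D$, $X$ and the lists. The adversary applies the planting and leaves the lists unchanged. The output is then $w=W(\tilde X)$.

When $v$ is a trap, it belongs to a fresh list with probability $1/2$. Thus $F_1(w)\ge\frac12\phi_H(G)$, where
$$G=\frac{(\langle v,w\rangle-\chi)_+}{\max\{1,\|v\|\}}\ge\langle v,w\rangle_+-\chi-2(\|v\|-1)_+ .$$
Since $\mathbb E\|v\|^2\le1$, we have $\mathbb E(\|v\|-1)_+\le\sqrt{\operatorname{Var}\|v\|^2}\lesssim d^{-1/2}$. Since $G\le2$, discarding the event that $v$ is not a trap reduces $\mathbb EG$ by at most $2e^{-d}$. Jensen's inequality and (10) give (12). ∎

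For the rest of the proof, $\gamma=\mathcal R(0)$. By Lemma 5, $2/d\le\gamma$ when $C_*$ is large. The right side of (11) is then at most $9\gamma$.

We will use the following consequence of Hölder's inequality:
$$\mathbb E\|\mu\|^2=s^2\ \text{ and }\ \mathbb E\|\mu\|^4\le3s^4\quad\Longrightarrow\quad\mathbb E\|\mu\|\ge s/2.\tag{13}$$
Put $\rho_1=\sqrt{fn}/N$ and $\rho_2=f/N$, so that $\rho=\rho_1+\rho_2$.

**Lemma 7 (Planting in the noise).** If $\gamma\le1/72$, there are a prior, a law $\mathsf Q$ and a planting for which $\mathbb E\langle v,W(\tilde X)\rangle\gtrsim\rho_1/\gamma$.

*Proof.* Let $s=36\gamma$, and define $\beta$ by $2\beta+1=s^{-2}$. Then $\beta\ge3/(8s^2)$. Draw $\vartheta\in[-1,1]^d$ with independent coordinates such that $(1+\vartheta_i)/2\sim\mathrm{Beta}(\beta,\beta)$. Let $\mathcal D$ be the law of
$$x=\operatorname{sign}(\vartheta+U)/\sqrt d,\qquad U\text{ uniform on }[-1,1]^d.$$
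Then $\mu=\vartheta/\sqrt d$ and $\mathbb E[U/\sqrt d\mid x,\mu]=(x-\mu)/2$. Since $\mathbb E\vartheta_i^2=s^2$ and $\mathbb E\vartheta_i^4\le3s^4$, (11) and (13) give
$$\mathbb E\langle\mu,W(X)\rangle\ge s/4.$$

Let $\mathsf Q$ be the law of $(fnd)^{-1/2}\sum_{j\le fn}U_j$, where the $U_j$ are independent copies of $U$. The planting picks a uniform set $A$ of $f$ clients. It draws $U_1,\dots,U_{fn}$ conditionally on their normalized sum being $v$, and uses them to generate the vectors of $A$.

Unconditionally, the $U_j$ are i.i.d. uniform. Hence $(\mu,\tilde X)$ has the law of $(\mu,X)$ and is independent of $A$. Averaging over $A$ gives
$$\mathbb E[v\mid\mu,\tilde X]=\frac{\alpha}{2\sqrt{fn}}\sum_{j\le N}(\tilde x_j-\mu)=\frac{\rho_1}2\sum_{j\le N}(\tilde x_j-\mu).$$
Conjugacy of the Beta prior gives $\sum_j\tilde x_j=(N+2\beta)\,\mathbb E[\mu\mid\tilde X]$. It follows that $\mathbb E[v\mid\tilde X]=\beta\rho_1\mathbb E[\mu\mid\tilde X]$. Therefore
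$$\mathbb E\langle v,W(\tilde X)\rangle=\beta\rho_1\,\mathbb E\langle\mu,W(X)\rangle\ge\frac{3\rho_1}{32s}.\qquad∎$$

**Lemma 8 (Planting a rare feature).** If $\gamma\le10^{-3}\sqrt{\rho_2}$, there are a prior, a law $\mathsf Q$ and a planting for which $\mathbb E\langle v,W(\tilde X)\rangle_+\gtrsim\min\{1,\rho_2/\gamma\}$.

*Proof.* Let $q=\rho_2/64$ and $k=\lceil(72\gamma/q)^2\rceil$. The hypothesis gives $kq\le1$. Let $\mathsf Q$ be uniform on $\{\pm d^{-1/2}\}^d$, and draw $z_1,\dots,z_k$ independently from $\mathsf Q$.

For each $i\le k$, a sample has *type* $i$ with probability $q$, and then $x=z_i$. With the remaining probability, $x=0$. Thus $\mu=q\sum_iz_i$, and (13) holds with $s=q\sqrt k$. Since $9\gamma\le s/8$, (11) gives
$$\mathbb E\sum_i\langle z_i,W(X)\rangle\ge\tfrac38\sqrt k.$$

Let $\mathcal I$ be the set of types that occur more than $f$ times. It is independent of the $z_i$, and $\mathbb E|\mathcal I|\le k/64$ by Markov's inequality. Its contribution to the last display is at most
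$$2\,\mathbb E\Big\|\sum_{i\in\mathcal I}z_i\Big\|\le2\sqrt{\mathbb E|\mathcal I|}\le\sqrt k/4.$$

The planting picks a uniform type $i$. If $i\notin\mathcal I$, it replaces every vector of type $i$ by $v$, which affects at most $f$ clients. (If some $z_i$ coincide, it first draws the types from their conditional law.) Given the types and a choice $i\notin\mathcal I$, the pair $(v,\tilde X)$ has the law of $(z_i,X)$. Hence
$$\mathbb E\langle v,W(\tilde X)\rangle_+\ge\frac1k\,\mathbb E\sum_{i\notin\mathcal I}\langle z_i,W(X)\rangle\ge\frac1{8\sqrt k}\gtrsim\min\{1,\rho_2/\gamma\}.\qquad∎$$

#### A.5.3 Completing the proof of Theorem 2

We have $\mathcal R(f)\ge\gamma$ and $\psi(x+y)\le4\psi(x)+4\psi(y)$. In view of Lemma 5, it suffices to prove $\mathcal R(f)\gtrsim\psi(\rho_i/\gamma)$ for $i=1,2$.

If $\gamma>10^{-3}\sqrt{\rho_i}$, then $\psi(\rho_i/\gamma)\le\rho_i/\gamma\lesssim\gamma$, and we are done.

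Otherwise Lemma 7 (for $i=1$) or Lemma 8 (for $i=2$) applies. Since $\rho_i\ge1/N$, it gives
$$\mathbb E\langle v,W(\tilde X)\rangle_+\gtrsim\min\{1,\rho_i/\gamma\}\ge N^{-1/2}.$$
For $d\ge C_*N^2$ with $C_*$ large enough, the term subtracted in (12) is at most half of this expectation. Since $2/d\le\gamma\le\mathcal R(f)$ and $\phi_H\ge\psi/2$, (12) yields $\mathcal R(f)\gtrsim\psi(\rho_i/\gamma)$. ∎

## References

[1] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[2] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," *NeurIPS*, 2018.

[3] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[4] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan, "Byzantine-robust federated learning with optimal statistical rates," *AISTATS*, 2023.

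[5] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning," *ICML*, 2026.

[6] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Optimal rates for robust stochastic convex optimization," arXiv:2412.11003, 2024.

[7] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," *ITCS*, 2018.

[8] G. Blanc, J. Lange, A. Malik, and L.-Y. Tan, "On the power of adaptivity in statistical adversaries," *COLT*, 2022.

[9] A. Jain, A. Orlitsky, and V. Ravindrakumar, "Robust estimation algorithms don't need to know the corruption level," arXiv preprint, 2022.

[10] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, 2010.

[11] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

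[12] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," *FOCS*, 2017.

[13] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing," *ICML*, 2024.

[14] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," *ITCS*, 2018.

[15] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[16] R. Bassily, V. Feldman, K. Talwar, and A. Thakurta, "Private stochastic convex optimization with optimal rates," *NeurIPS*, 2019.

[17] J.-Y. Audibert and O. Bousquet, "Combining PAC-Bayesian and generic chaining bounds," *JMLR*, 2007.

[18] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
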